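\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\kn}{\mathrm{kn}}
\DeclareMathOperator{\cov}{cov}
\title{Optimal Deterministic Conformal Prediction Sets\\ under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under a known covariate shift, the shortest prediction rule that is valid
for all weighted-exchangeable laws is randomized. We ask which rule is
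shortest without randomization, and how much longer it is. For every
calibration size $m$, the optimal deterministic rule thresholds the
inverse conditional density at a difference quotient of a knapsack value
function. Its extra length depends on the arithmetic of the density ratio
$w$. For every distribution of $w$ bounded away from zero and infinity,
and under a local regularity condition on the score, the extra length is
\[
 \Bigl(m\min_{\theta\ge1}
 \bigl\{\theta+m\,\E\operatorname{dist}(\theta w,\Z)^2\bigr\}\Bigr)^{-1}
\]
up to logarithmic factors. The lower bound is averaged over a window of
coverage levels of width $1/(m+1)$. For finitely many badly approximable
weights of rational rank $r\ge2$, the exact order at a fixed level is
$m^{-2r/(r+1)}$. For weights with a density, the extra length is at most
$m^{-2+o(1)}$, whereas the usual weighted quantile loses at least order
$1/m$ with every score. In that case knapsack calibration also improves
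on the weighted quantile for smooth misspecified scores.
\end{abstract}
\noindent\textbf{Keywords:} conformal prediction, covariate shift,
randomization, knapsack problem, Diophantine approximation

\section{Introduction}\label{sec:intro}

Weighted conformal prediction gives finite-sample coverage when the
calibration and test laws differ by a known covariate density ratio $w$
\citep{tbcr}. \citet{li} proved that its randomized version, with score
$1/f(y\mid x)$, has the smallest target expected length among all rules
valid under weighted exchangeability. That rule can give different sets
to two analysts with the same data. We study the same optimization
problem for rules determined by the test input and the unordered
calibration sample.

Without shift, the obvious answer is right: round the quantile index up.
The usual weighted quantile rounds in the same way. With unequal weights,
however, the coverage requirement can be met by many different
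collections of observations. Some of them overshoot it far less than the
collection with the smallest scores does. The possible gain depends on
how finely sums of weights fill the real line.

We prove the following results.
\begin{enumerate}[leftmargin=*]
\item \emph{Deterministic finite-sample optimality.}
Knapsack calibration is valid with every score. With the inverse-density
score, assumed nonatomic given $w$, it is the shortest valid
deterministic rule at every calibration size
(Theorem~\ref{thm:oracle}).

\item \emph{The price of determinism.}
A single Fourier quantity determines the loss against the randomized
oracle, up to logarithmic factors, for discrete, singular and continuous
weights alike (Theorem~\ref{thm:main}). The loss is $o(1/m)$ whenever
$w$ is not lattice-valued. Theorem~\ref{thm:finite} gives exact orders
for finitely many weights. For two equally likely groups at level $0.9$,
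relative weights $(1,3)$ cost order $m^{-1}$, and relative weights
$(1,\sqrt2)$ cost order $m^{-4/3}$.

\item \emph{Fitted scores.}
For weights with a density, knapsack calibration reduces overcoverage
from order $1/m$ to $O(m^{-2}\log^6m)$. With a smooth score, correctly
specified or not, its expected length is eventually smaller than that of
the weighted quantile rule (Theorem~\ref{thm:fitted}).
\end{enumerate}

Sections~\ref{sec:setting}--\ref{sec:fitted} contain these results, and
Section~\ref{sec:related} compares them with earlier work. Three longer
proofs are in the appendices.

\section{Setting and knapsack calibration}\label{sec:setting}

We use the framework of \citet{li}. The calibration sample
$T=(Z_1,\ldots,Z_m)$ consists of iid pairs $Z_i=(X_i,Y_i)$ with law $P$.
The independent test pair has law $dQ=w(x)\,dP$, where $w$ is known and
$\E_Pw=1$. Put $N=m+1$ and fix a coverage level $p\in(0,1)$. The response
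has an almost everywhere positive and finite conditional density $f$ with
respect to a $\sigma$-finite measure $\mu$ on $\mathcal Y$. Let
$s^*=1/f$, with $s^*=1$ on the exceptional set. The risk $R_m(C)$ of a
rule is the expected $\mu$-measure of its prediction set under
$P^m\times Q$. Its coverage under that law is $\cov(C)$.

For $D=(z_1,\ldots,z_N)$, write $w_i=w(x_i)$, $W=\sum_iw_i$ and
$w(A)=\sum_{i\in A}w_i$. Choose the test point from $D$ with
probabilities $w_i/W$, and put the other points in uniformly random
order. The class $\mathcal H_w$ consists of all mixtures of the resulting
laws, and it contains $P^m\times Q$. A rule is \emph{valid} if its
coverage is at least $p$ throughout $\mathcal H_w$. We call it
\emph{deterministic} if it uses no auxiliary randomness and does not
depend on the order of $T$. The second condition prevents the order from
serving as a random seed.

For an order-invariant rule, let $e_i$ be the probability that it covers
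$y_i$ at $x_i$ when calibrated on the other points $D_{-i}$. By
\citet[Section~3]{li}, the rule is valid if and only if
\begin{equation}\label{eq:valid}
 \sum_iw_ie_i\ge pW\qquad\text{for every }D,
\end{equation}
and, with $D\sim P^N$,
\begin{equation}\label{eq:risk}
 R_m(C)=\frac1N\E\sum_iw_is_i^*e_i,\qquad
 \cov(C)=\frac1N\E\sum_iw_ie_i .
\end{equation}

A score is a measurable function $s(x,y)\in(0,\infty)$; a real-valued
score can be exponentiated. Write $s_i=s(z_i)$. For $0<b\le W$, define
\[
 q_D(b)=\min\Bigl\{t:\sum_iw_i\1\{s_i\le t\}\ge b\Bigr\},\qquad
 A_b=\{i:s_i\le q_D(b)\}.
\]
The knapsack value and the value of its fractional relaxation are
\[
 K_D(b)=\min\Bigl\{\sum_{i\in A}w_is_i:\ w(A)\ge b\Bigr\},\qquad
 L_D(b)=\int_0^bq_D(z)\,dz .
\]
The first is defined for all real $b$, with $\min\emptyset=\infty$.
We use the same notation for $T$, whose total weight is $W_T$.

At a test input $x$, put $v=w(x)$ and $b=p(W_T+v)$. All three rules below
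return $\mathcal Y$ when $v=0$. The \emph{randomized rule} $C_s$ includes
$y$ with probability
\begin{equation}\label{eq:rand}
 \frac{b-\sum_{i\le m}w_i\1\{s_i<s(x,y)\}}
      {v+\sum_{i\le m}w_i\1\{s_i=s(x,y)\}},
 \qquad\text{clipped to }[0,1].
\end{equation}
It has equality in \eqref{eq:valid}. \citet[Theorem~1 and its proof]{li}
shows that $C^*=C_{s^*}$ minimizes $R_m$ among valid rules, and that
$R_m(C^*)=\E L_D(pW)/N$ for the score $s^*$. The \emph{quantile rule}
$C_s^+$ of \citet{tbcr} includes $y$ whenever \eqref{eq:rand} is
positive. It has $e_i=\1\{i\in A_{pW}\}$ whenever $w_i>0$.
We define the \emph{knapsack rule} by
\begin{equation}\label{eq:kn}
 C_s^{\kn}(T,x)=
 \Bigl\{y:\ s(x,y)\le\frac{K_T(b)-K_T(b-v)}{v}\Bigr\}.
\end{equation}
Here $K_T(b-v)$ is finite because $b-v\le W_T$. The threshold does not
depend on $y$, so the output is an ordinary sublevel set of the score.

\section{A deterministic version of the oracle theorem}\label{sec:oracle}

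\begin{theorem}[Deterministic finite-sample oracle]\label{thm:oracle}
For every score $s$ and every $m$, the rule $C_s^{\kn}$ is deterministic
and valid. If the conditional law of $s^*(Z)$ given $w(X)$ is almost
surely nonatomic, then, with $K_D$ computed from $s^*$,
\[
 R_m(C_{s^*}^{\kn})=\frac1N\E K_D(pW)
 =\min\{R_m(C):C\text{ is valid and deterministic}\}.
\]
\end{theorem}

\begin{proof}
Separating the sets that contain $i$ from those that do not gives
\[
 K_D(pW)=\min\{w_is_i+K_{D_{-i}}(pW-w_i),\ K_{D_{-i}}(pW)\}.
\]
Thus \eqref{eq:kn} has $e_i=1$ exactly when $i$ belongs to some set
attaining $K_D(pW)$. The union of these sets has weight at least $pW$,
which proves \eqref{eq:valid}. Measurability and order invariance are
clear from the definition.

For any valid deterministic rule, $\{i:e_i=1\}$ has weight at least $pW$.
By \eqref{eq:risk}, its risk is at least $\E K_D(pW)/N$. Now take two
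fixed sets that differ at an index $i$ with $w_i>0$. Given all weights
and all other scores, their costs agree for only one value of $s_i^*$.
Hence, almost surely, all minimizing sets agree on the positive-weight
indices. The knapsack rule then has $\sum_iw_is_i^*e_i=K_D(pW)$.
\end{proof}

\section{The price of determinism}\label{sec:price}

\subsection{A formula for general weights}

From now on, assume $0<w_-\le w\le w_+<\infty$. Call a score $s$
\emph{regular} if the following conditions hold.
\begin{enumerate}[label=(R\arabic*)]
\item $\E_Ps<\infty$, and the conditional law of $s$ given $w$ is
nonatomic.
\item There are $\tau$ with $Q\{s\le\tau\}=p$ and $0<\eta\le\tau/2$ such
that, on $I=[\tau-\eta,\tau+\eta]$, this conditional law has a density
lying between constants $g_->0$ and $g_+<\infty$.
\end{enumerate}
Note that $\E_Ps^*=\mu(\mathcal Y)$. For example, $f(y\mid x)=2y$ on
$[0,1]$ makes $s^*$ regular for every weight distribution and every $p$.
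Constants in $O(\cdot)$ and $\lesssim$ may depend on $p$ and on the fixed
model and score, but not on $m$. Such bounds are asserted for all
sufficiently large $m$.

The \emph{price of determinism} and its local average are
\[
 \Delta_m(p)=R_m(C_{s^*}^{\kn})-R_m(C^*),\qquad
 \overline\Delta_m=N\int_p^{p+1/N}\Delta_m(p')\,dp',
\]
where both rules are calibrated at the indicated level. Let $\|x\|$ be
the distance from $x$ to the nearest integer, and define
\begin{equation}\label{eq:Lambda}
 \varphi(\theta)=\E_P\|\theta w(X)\|^2,\qquad
 \Lambda_N=\min_{\theta\ge1}\{\theta+N\varphi(\theta)\},\qquad
 \Gamma_N=\frac{\log^6N}{\Lambda_N}.
\end{equation}
We have $1\le\Lambda_N\le N$. The number $\Lambda_N$ is small when the
weights lie close to a coarse lattice $\theta^{-1}\Z$.

\begin{theorem}[The price of determinism]\label{thm:main}
If $s^*$ is regular, then
\[
 \frac1{N\Lambda_N}\ \lesssim\ \overline\Delta_m\ \le
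 \sup_{p\le p'\le p+1/N}\Delta_m(p')\ \lesssim\
 \frac{\log^6N}{N\Lambda_N}.
\]
\end{theorem}

The average cannot be dropped in this generality: if $w\equiv1$ and $pN$
is an integer, then $\Delta_m(p)=0$. Say that $w$ is
\emph{lattice-valued} if $\theta w\in\Z$ almost surely for some
$\theta>0$.

\begin{corollary}[Lattice and continuous weights]\label{cor:cases}
Let $s^*$ be regular.
\begin{enumerate}[label=(\alph*)]
\item If $w$ is lattice-valued, then $\overline\Delta_m\asymp1/m$.
Otherwise $\Delta_m(p')=o(1/m)$, uniformly in $p'\in[p,p+1/N]$.
\item If the law of $w$ has a nonzero absolutely continuous part, then
$\Lambda_N\asymp N$. Hence $\overline\Delta_m\gtrsim m^{-2}$ and
$\Delta_m(p)\lesssim m^{-2}\log^6m$.
\end{enumerate}
\end{corollary}

\subsection{Proof of the general formula}

Write $G_D(b)=K_D(b)-L_D(b)$. By Theorem~\ref{thm:oracle},
$N\Delta_m(p')=\E G_D(p'W)$ for the score $s^*$. With $q=q_D(b)$, we have
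$L_D(b)=qb+\sum_{i\in A_b}w_i(s_i-q)$. Therefore every set $A$ satisfies
the standard reduced-cost identity
\begin{equation}\label{eq:gap}
 \sum_{i\in A}w_is_i-L_D(b)
 =\sum_{i\in A\triangle A_b}w_i|s_i-q|+q\,\{w(A)-b\}.
\end{equation}
For a regular score the $s_i$ are almost surely distinct. Then
$0\le w(A_b)-b<w_+$ and $G_D(b)\le w_+q$. Call a target $b$
\emph{central} if $|b-pW|\le w_+$. This includes $p'W$ for all
$p'\in[p,p+1/N]$.

\begin{lemma}[Typical samples]\label{lem:typical}
Let $s$ be regular. Fix finitely many Borel sets of weights with positive
probability, called classes, including the whole range. There is an event
$\Omega_N$ of probability $1-O(N^{-6})$ on which the following hold
whenever $|t-\tau|\le\eta/2$.
\begin{enumerate}[label=(\roman*)]
\item For central $b$, $|q_D(b)-\tau|\le N^{-1/2}\log N$. The central
quantiles differ from one another by $O(N^{-1}\log^2N)$.
\item Every index set $S$ has
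$|S|\lesssim\log^2N+(N\sum_{i\in S}|s_i-t|)^{1/2}$.
\item For some $c>0$ and all integers $\log^2N\le n\le cN$, each class
has $n$ scores strictly on each side of $t$ within distance $O(n/N)$.
\end{enumerate}
Moreover, for every event $\mathcal B$ and every $p'\in[p,p+1/N]$,
\begin{equation}\label{eq:tail}
 \E[G_D(p'W)\1_{\mathcal B}]\lesssim\Prob(\mathcal B)+N^{-6}.
\end{equation}
\end{lemma}

\begin{proof}
For $0<h\le\eta$, the bounded variables $w_i(\1\{s_i\le\tau\pm h\}-p)$
have means of the corresponding sign and of size at least $g_-h$. For
$h\ge N^{-1/2}$, Hoeffding's inequality gives a constant $c'>0$ with
\begin{equation}\label{eq:hoeffding}
 \Prob\{|q_D(b)-\tau|>h\text{ for some central }b\}\le2e^{-c'Nh^2}.
\end{equation}
The same bound holds conditionally on any one observation.

Divide $I$ into equal cells of length between $\log^2N/(8N)$ and
$\log^2N/(4N)$, and apply Chernoff bounds to each class in each cell.
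With probability $1-O(N^{-6})$, every subinterval of $I$ of length
$h\ge N^{-1}\log^2N$ contains $\asymp Nh$ scores from each class. This
gives (iii). The weight strictly between two central quantiles is at most
$2w_+$, so together with \eqref{eq:hoeffding} it also gives (i).
For (ii), let $|S|$ exceed a large multiple of $\log^2N$. At most $|S|/2$
scores lie within a small multiple of $|S|/N$ of $t$. Hence
$\sum_S|s_i-t|\gtrsim|S|^2/N$.

Finally, $G_D(p'W)\le w_+q$ and
$q\le\tau+\eta+\sum_is_i\1\{q>\tau+\eta\}$. Condition the $i$th term on
$Z_i$ and use \eqref{eq:hoeffding} and $\E_Ps<\infty$ to obtain
\eqref{eq:tail}.
\end{proof}

\begin{proposition}[Integrality gap for general weights]\label{prop:upper}
For a regular score, with probability $1-O(N^{-6})$,
$G_D(b)\lesssim\Gamma_N$ for all central $b$.
\end{proposition}

The proof is in Appendix~\ref{app:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
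The upper bound follows from Proposition~\ref{prop:upper} and
\eqref{eq:tail}. For the lower bound, we show that inexpensive changes to
$A_b$ barely move its weight modulo $1/\theta$, where $\theta$ attains
the minimum in \eqref{eq:Lambda}.

Put $\xi_i=\|\theta w_i\|$, $q_-=q_D(pW)$ and $q_+=q_D(pW+w_+)$. Let
$d_i$ be the distance from $s_i$ to $[q_-,q_+]$. The set
$\mathcal K=\{i:d_i=0\}$ has at most $2+w_+/w_-$ elements. If $s_i>q_+$,
replacing $s_i$ by $\infty$ leaves $q_+$ unchanged. If $s_i<q_-$,
replacing it by $0$ leaves $q_-$ unchanged. Thus, given all weights and
all other scores, the event $0<d_i\le h$ confines $s_i$ to two fixed
intervals of length $h$.

Fix a small $\delta\le\min\{1,\eta/2\}$, and set
$\lambda=\delta/\Lambda_N$ and
\[
 \Xi=\sum_i\xi_i\1\{0<d_i\le\lambda\xi_i,\ s_i\in I\}.
\]
The preceding observation gives
$\E\Xi\le2g_+\lambda N\varphi(\theta)\le2g_+\delta$. With probability at
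least $1/2$, both $\Omega_N$ and $\Xi\le8g_+\delta$ hold. Fix such a
sample. On it, $d_i\le\lambda\xi_i$ implies $s_i\in I$.

Suppose that $b\in[pW,pW+W/N]$ has $G_D(b)\le\delta^2/\Lambda_N$, and let
$A$ attain $K_D(b)$. Since $d_i\le|s_i-q_D(b)|$ and
$\theta\le\Lambda_N$, identity \eqref{eq:gap} gives
\[
 \sum_{i\in(A\triangle A_b)\setminus\mathcal K}\xi_i
 \le\Xi+\frac{G_D(b)}{w_-\lambda}\lesssim\delta,
 \qquad
 0\le\theta\{w(A)-b\}\le\frac{2\delta^2}{\tau}.
\]
Modulo one, $\theta b$ is therefore within $O(\delta)$ of
$\theta w(\{i:s_i<q_-\})+\theta w(A\cap\mathcal K)$. As $b$ varies, this
number takes at most $2^{|\mathcal K|}=O(1)$ values, while $\theta b$
runs through an interval of length at least $w_-$. These targets $b$ thus
form an $O(\delta)$ fraction of the window. For small $\delta$ the
fraction is at most $1/2$, and so
$N\overline\Delta_m\ge\delta^2/(4\Lambda_N)$.
\end{proof}

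\begin{proof}[Proof of Corollary~\ref{cor:cases}]
If $w$ is lattice-valued, then $\Lambda_N$ is bounded. Also
$\E G_D(p'W)=O(1)$ by \eqref{eq:tail}. This proves the first assertion.

Otherwise, the support of $w$ generates a dense subgroup of $\R$. Given
$\varepsilon>0$, choose distinct support points $v_1,\ldots,v_k$ and an
integer $n_0$ with the following property. For each $u\in[-w_+,0]$, some
$a\in\Z^k$ with $\sum_j|a_j|\le n_0$ has
$a\cdot v\in[u+\varepsilon,u+2\varepsilon]$. Use disjoint neighborhoods
of the $v_j$, of radius at most $\varepsilon/n_0$, as classes. Take
$u=b-w(A_b)$. In class $j$, add $a_j$ observations to $A_b$, or remove
$-a_j$, choosing those nearest the cutoff. The new weight lies in
$[b,b+3\varepsilon]$. Lemma~\ref{lem:typical} and \eqref{eq:gap} give
$N\Delta_m(p')\le3\tau\varepsilon+o(1)$, proving (a).

In case (b), $\varphi$ is continuous and positive on $[1,\infty)$. Since
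$2\pi^2\varphi(\theta)\ge\E(1-\cos2\pi\theta w)$, the Riemann--Lebesgue
lemma gives $\liminf_{\theta\to\infty}\varphi(\theta)>0$. Hence
$\Lambda_N\asymp N$.
\end{proof}

\subsection{Finitely many weights at a fixed level}

Suppose $w$ takes the values $v_1,\ldots,v_k$, each with positive
probability. Let $\omega=(\omega_1,\ldots,\omega_r)$ be a $\Z$-basis of
the additive group they generate. Thus $r$ is the dimension of their span
over $\mathbb Q$. For vectors, $|\cdot|$ denotes the maximum norm.

\begin{theorem}[Rational rank and the exponent]\label{thm:finite}
Let $s^*$ be regular.
\begin{enumerate}[label=(\alph*)]
\item If $r=1$ and $\omega>0$, then
$N\Delta_m(p)=\tau\,\E[\omega\lceil pW/\omega\rceil-pW]+o(1)$.
\item Let $r\ge2$, and suppose that for some $\kappa\in(0,1]$ and
$\varepsilon\in[0,1]$,
\begin{equation}\label{eq:dioph}
 |n\cdot\omega|\ge\kappa|n|^{-(r-1)-\varepsilon}
 \qquad\text{for all }n\in\Z^r\setminus\{0\}.
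\end{equation}
Then
$m^{-2r/(r+1)-\varepsilon}\lesssim\Delta_m(p)\lesssim
m^{-2r/(r+1)+2\varepsilon}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The case $\varepsilon=0$ is
called badly approximable, and gives $\Delta_m(p)\asymp m^{-2r/(r+1)}$.
It includes weights proportional to $1,2^{1/r},\ldots,2^{(r-1)/r}$,
because a nonzero algebraic integer has norm at least one in absolute
value. \citet{schmidt} proved that rationally independent real algebraic
numbers satisfy \eqref{eq:dioph} for every $\varepsilon>0$, with $\kappa$
depending on $\varepsilon$. Hence $\Delta_m(p)=m^{-2r/(r+1)+o(1)}$
whenever $r\ge2$ and all ratios $v_i/v_j$ are algebraic.

The main simulations of \citet{li} use equally likely weights $1/2$ and
$3/2$, with $p=0.9$. For these weights, $W/\omega=N+2B$ with
$B\sim\operatorname{Bin}(N,1/2)$. Part (a) shows that $N\Delta_m(p)$
tends to $\tau/5$ along even $N$ and to $\tau/4$ along odd $N$.

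\subsection{The cost of quantile calibration}

\begin{proposition}[Nested rules and fixed scores]\label{prop:quantile}
Let $s^*$ be regular. Overcoverage and excess risk over the randomized
oracle are both $\gtrsim1/m$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item on average over $p'\in[p,p+1/N]$, for every family of deterministic
rules that are valid at level $p'$ and nested in $p'$;
\item at level $p$, for $C_s^+$ and uniformly over all scores $s$, if the
law of $w$ has a nonzero absolutely continuous part.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\zeta=\sum_iw_ie_i-p'W\ge0$, with $p'$ uniform on the window in (a)
and $p'=p$ in (b). It suffices to find a constant $\delta>0$ with
$\Prob(\zeta>\delta)\ge\delta$. Indeed, the overcoverage is
$\E\zeta/N$. By \eqref{eq:gap} for $s^*$, the excess risk is at least
$\E[q\zeta]/N$, and $q\ge\tau/2$ with probability tending to one.

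In (a), the sets $\{i:e_i=1\}$ form a chain for each $D$. Their distinct
weights are at least $w_-$ apart. Since $p'W$ is uniform on an interval
of length at least $w_-$, we have $\Prob(\zeta\le\delta)\lesssim\delta$.

In (b), condition on $T$. The distinct values of
$\sum_{i\le m}w_i\1\{s_i\le t\}$ are at least $w_-$ apart. For one such
value $a$, either $\zeta=a-pW_T-pw_N$ or $\zeta=a-pW_T+(1-p)w_N$. Thus
$\zeta\le\delta$ confines $w_N$ to a subset of $[w_-,w_+]$ of Lebesgue
measure $O(\delta)$. The law of $w_N$ dominates a nonzero measure with
bounded density, so a small $\delta$ suffices.
\end{proof}

By Corollary~\ref{cor:cases}(a), for non-lattice weights and large $m$,
the optimal deterministic sets cannot be nested in the level. They
therefore cannot be obtained by thresholding a single p-value function.

\section{From the oracle to a fitted score}\label{sec:fitted}

Let $s$ be fitted on independent data, and condition on that fit. We
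assume no relation between $s$ and $s^*$. Write
$V_x(t)=\mu\{y:s(x,y)\le t\}$.

\begin{theorem}[Coverage and length with a fitted score]\label{thm:fitted}
If $s$ is regular, then
\[
 0\le\cov(C_s^{\kn})-p\lesssim\frac{\log^6N}{N\Lambda_N}.
\]
Suppose also that the law of $w$ has a nonzero absolutely continuous
part, that $\mu(\mathcal Y)<\infty$, and that $f$ is bounded. Assume that
$V_x$ has two derivatives on $I$, bounded uniformly in $x$. Then
\[
 |R_m(C_s^{\kn})-R_m(C_s)|\lesssim m^{-3/2}\log^7m,
 \qquad
 R_m(C_s^+)-R_m(C_s)\gtrsim m^{-1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:fitted}. Under these conditions,
knapsack calibration removes all but a vanishing fraction of the length
that the quantile rule loses by not randomizing.

\section{Related work and scope}\label{sec:related}

\paragraph{Finite-sample optimality.}
Optimality of density-based conformal rules under exchangeability is due
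to \citet{hoff}, \citet{koning} and \citet{tbr}. The weighted theorem and
the reduction to \eqref{eq:valid} and \eqref{eq:risk} are due to
\citet{li}. It is well known that a nonrandomized Neyman--Pearson problem
on a finite space is a knapsack problem; see, for example,
\citet{lindberg}. Theorem~\ref{thm:oracle} combines these ideas and
identifies the resulting threshold. \citet{pournaderi} studies a
different inefficiency of the weighted quantile, its asymptotic variance,
and reduces it at the expense of the finite-sample guarantee.

\paragraph{Random knapsack problems.}
For independent uniform weights and profits, the integrality gap has
order $N^{-1}\log^2N$ \citep{lueker,gms}. Upper bounds are known for
several constraints with uniform, Gaussian, log-concave and certain
integer-valued coefficients \citep{df,bdht,bdm}. The strategy of
repairing the fractional solution with items of small reduced cost comes
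from this literature. Those results use either a density or an integer
structure for the weights. Our estimates use neither, and our upper bound
has a larger power of the logarithm. We know of no earlier formula for
general weight distributions, and of no earlier appearance of the
exponents in Theorem~\ref{thm:finite}(b) in this problem.

\paragraph{Arithmetic tools.}
The quantity $\Lambda_N$ is related to the essential least common
denominator of \citet{rv}. Lemma~\ref{lem:few} uses maximal dissociated
sets, a standard device in additive combinatorics \citep{chang}.
\citet{aho} apply the geometry of numbers to integrality gaps of integer
knapsacks in fixed dimension.

\section{Discussion}\label{sec:discussion}

The bounds in Theorem~\ref{thm:main} differ by $\log^6N$, and we do not
claim that this power is optimal. The lower bounds concern
order-invariant rules valid over $\mathcal H_w$. They do not cover rules
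required to be valid only for independent observations. Validity of
\eqref{eq:kn} holds for every score, but our efficiency results exclude
scores with atoms, such as histograms on a finite input space. All
guarantees use the exact density ratio. Finally, each prediction requires
two knapsack values. With a fixed number of distinct weights these can be
found in polynomial time by enumerating the count taken from each class.
The general problem is NP-hard, and we have not studied running time.

\appendix
\section{The integrality gap for general weights}\label{app:upper}

Put $\theta_0=1/(50w_+)$ and
$\widehat\nu(\theta)=\int e^{-2\pi i\theta x}\,\nu(dx)$. In both lemmas,
$1\le\Theta\le N$ and $N$ is large. The first lemma finds a short list of
numbers that detects every frequency detected by a large set.

\begin{lemma}[A short list]\label{lem:few}
There is an integer $d=d_N=O(\log N)$ with the following property. Every
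finite set $\Sigma\subset[0,Nw_+]$ containing $0$ has elements
$\sigma_1,\ldots,\sigma_d$, not necessarily distinct, such that for all
$|\theta|\le\Theta$,
\[
 \max_{\sigma\in\Sigma}\|\theta\sigma\|\ge\tfrac14
 \quad\Longrightarrow\quad
 \sum_{j=1}^d\|\theta\sigma_j\|\ge\tfrac18 .
\]
\end{lemma}

\begin{proof}
Choose a maximal list in $\Sigma$ whose nontrivial combinations with
coefficients in $\{-1,0,1\}$ all have absolute value at least
$1/(8\Theta)$. If its length is $d'$, its $2^{d'}$ subset sums are
$1/(8\Theta)$-separated in $[0,d'Nw_+]$. Hence
$2^{d'}\le1+8d'N^2w_+$, and $d'=O(\log N)$. By maximality, every
$\sigma\in\Sigma$ is within $1/(8\Theta)$ of a combination with
coefficients in $\{-1,0,1\}$. Thus
$\|\theta\sigma\|\le\frac18+\sum_j\|\theta\sigma_j\|$. Pad the list with
zeros.
\end{proof}

\begin{lemma}[A densely covered interval]\label{lem:dense}
Let $\nu$ be a finitely supported probability measure on $[0,Nw_+]$ with
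$\int_{\theta_0\le|\theta|\le\Theta}|\widehat\nu(\theta)|\,d\theta
\le N^{-2}$. Then every point of some interval $[x_0-w_+,x_0+w_+]$ is
within $2/\Theta$ of the support of $\nu$.
\end{lemma}

\begin{proof}
Let $F(x)=\Theta\{\sin(\pi\Theta x)/(\pi\Theta x)\}^2$, so that
$\widehat F(\theta)=(1-|\theta|/\Theta)_+$. Let $H=\nu*F$ attain its
maximum $M$ at $x_0$. We have $F(x)\ge4\Theta/\pi^2$ for
$|x|\le1/(2\Theta)$. It follows that every interval of length $1/\Theta$
has $\nu$-mass at most $\pi^2M/(4\Theta)$. Covering $[0,Nw_+]$ by such
intervals gives $M\gtrsim1/N$.

Let $H_0$ be the part of the Fourier integral for $H$ over
$|\theta|<\theta_0$. Then $|H-H_0|\le N^{-2}\le M/10$. Bernstein's
inequality for band-limited functions gives
$\sup|H_0'|\le2\pi\theta_0\sup|H_0|\le2.2\pi\theta_0M$. For
$|x-x_0|\le w_+$ we obtain $H(x)\ge(0.8-2.2\pi/50)M>M/2$. If no support
point were within $2/\Theta$ of $x$, we would instead have
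\[
 H(x)\le2\sum_{j\ge2}\frac{\pi^2M}{4\Theta}\cdot\frac{\Theta}{\pi^2j^2}
 <\frac M2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
On $\Omega_N$, $G_D(b)\le w_+(\tau+\eta)$. We may therefore assume that
$\Gamma_N$ is below a small constant, so that $\Lambda_N\ge\log^6N$. Put
$k_0=\lceil1/\theta_0\rceil$ and $\Theta=\Lambda_N/(2k_0)$. For
$\theta_0\le\theta\le\Theta$ we have $1\le k_0\theta\le\Lambda_N/2$, and
hence $N\varphi(k_0\theta)\ge\Lambda_N/2$. Since
$\varphi(k_0\theta)\le k_0^2\varphi(\theta)$,
\begin{equation}\label{eq:phi}
 N\varphi(\theta)\gtrsim\Lambda_N
 \qquad(\theta_0\le\theta\le\Theta).
\end{equation}

\paragraph{One block and one frequency.}
Take $d$ from Lemma~\ref{lem:few}, and let
$J=\lceil640d^2\log N\rceil=O(\log^3N)$. Form $J$ disjoint blocks of
$n_0=\lfloor N/J\rfloor$ indices. Fix $t$ with $|t-\tau|\le\eta/2$. By
\eqref{eq:phi}, the numbers
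$\lambda_\theta=4/\{g_-n_0\varphi(\theta)\}$, for
$\theta_0\le\theta\le\Theta$, have a common upper bound
$\beta=O(J/\Lambda_N)$. For large $N$, $\beta\le\eta$. Call a subset $S$
of a block \emph{cheap} if all its scores exceed $t$ and
$\sum_{i\in S}(s_i-t)\le\beta$.

We claim that, for each such $\theta$, a block has probability at least
$1/2$ of containing a cheap set with $\|\theta w(S)\|\ge1/4$. Put
$\xi_i=\|\theta w_i\|$ and sum over the block:
\[
 \Xi=\sum_i\xi_i\1\{t<s_i\le t+\lambda_\theta\xi_i\}.
\]
Then $\E\Xi\ge n_0g_-\lambda_\theta\varphi(\theta)=4$ and
$\operatorname{Var}\Xi\le\E\Xi/2$. Chebyshev's inequality gives
$\Prob(\Xi\ge2)\ge1/2$. On this event, represent each $\theta w_i$ modulo
one in $(-1/2,1/2]$. The contributing indices of one sign have total
$\xi_i$ at least one. Among them, take a single index with
$\xi_i\ge1/4$ if there is one. Otherwise add indices until their total
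first reaches $1/4$. The resulting set has
$\|\theta w(S)\|=\sum_S\xi_i\in[1/4,1/2]$ and
$\sum_S(s_i-t)\le\lambda_\theta/2$. This proves the claim.

\paragraph{Combining the blocks.}
In each block, apply Lemma~\ref{lem:few} to the weights of its cheap
subsets, using a fixed selection rule that looks only at that block.
Draw one entry uniformly from the list, independently across blocks. This
gives independent cheap sets $S_1,\ldots,S_J$ that do not depend on
$\theta$. By the claim, the Cauchy--Schwarz inequality and
$\cos^2\pi x\le1-4\|x\|^2$,
\[
 \E\cos^2\{\pi\theta w(S_j)\}
 \le1-\frac12\cdot\frac4{(8d)^2}=1-\frac1{32d^2}.
\]
Let $\nu$ be the convolution of the uniform laws on $\{0,w(S_j)\}$,
$1\le j\le J$. Then $\E|\widehat\nu(\theta)|^2\le N^{-20}$ for
$\theta_0\le|\theta|\le\Theta$. By Markov's inequality, the hypothesis of
Lemma~\ref{lem:dense} fails with probability at most $2N^{-7}$. With
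probability $1-O(N^{-6})$, it holds for all $t\in N^{-1}\Z$ with
$|t-\tau|\le\eta/2$, and $\Omega_N$ holds as well. We work on this event.

\paragraph{Meeting the target.}
Fix a central $b$, put $q=q_D(b)$, and take the grid point
$t\in[q,q+1/N)$. The union $U$ of the corresponding sets $S_j$ is
disjoint from $A_b$, and $\sum_U(s_i-t)\le J\beta\lesssim\Gamma_N$. Put
$n=(N\Gamma_N)^{1/2}\ge\log^3N$. Lemma~\ref{lem:typical}(ii) gives
$|U|\lesssim n$. The support of $\nu$ consists of weights of subsets of
$U$. The interval in Lemma~\ref{lem:dense} therefore lies in
$[-2/\Theta,O(n)]$.

Start from $A_b$, whose deficit $u=b-w(A_b)$ lies in $(-w_+,0]$. Remove
observations in decreasing order of score. Each removal raises $u$ by an
amount in $[w_-,w_+]$. After $O(n)$ removals, possibly none, $u+2/\Theta$
lies in that interval. Some subset of $U$ then has weight in
$[u,u+4/\Theta]$. Adding it produces a set $A$ with
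$0\le w(A)-b\le4/\Theta$.

Since $n/N=(\Gamma_N/N)^{1/2}$ is small, Lemma~\ref{lem:typical}(iii)
shows that the removed scores are within $O(n/N)$ of $q$. Identity
\eqref{eq:gap} now gives
\[
 G_D(b)\lesssim\frac{n^2}N+\Bigl(J\beta+\frac nN\Bigr)+\frac1\Theta
 \lesssim\Gamma_N.\qedhere
\]
\end{proof}

\section{Finitely many weights}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Use the individual weight values as classes. Write $b=pW$, $q=q_D(b)$ and
$G=G_D(b)$. There is a surjective homomorphism $M:\Z^k\to\Z^r$ with
$a\cdot v=(Ma)\cdot\omega$. Lifting a basis shows that every $n\in\Z^r$
equals $Ma$ for some $a$ with $|a|\lesssim|n|$. In class $j$, add $a_j$
observations to $A_b$, or remove $-a_j$, choosing those nearest $q$. On
$\Omega_N$, and for $|n|=o(N)$, this changes the weight by
$n\cdot\omega$. By Lemma~\ref{lem:typical}(iii), the first term on the
right of \eqref{eq:gap} is then
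\begin{equation}\label{eq:move}
 O\bigl((|n|+\log^2N)^2/N\bigr).
\end{equation}

\paragraph{Rank one.}
Every feasible set has weight at least $\omega\lceil b/\omega\rceil$.
This weight is reached from $A_b$ with a bounded $n$. Hence
$G=q(\omega\lceil b/\omega\rceil-b)+O(N^{-1}\log^4N)$ on $\Omega_N$.
Lemma~\ref{lem:typical}(i) and \eqref{eq:tail} prove (a).

\paragraph{The upper bound in (b).}
Put $\ell=N^{1/(r+1)}$, $\delta=\ell^{1-r}=\ell^2/N$ and
$\lambda=\kappa\ell^{-\varepsilon}$. By \eqref{eq:dioph},
\begin{equation}\label{eq:sep}
 n\in\Z^r,\quad 0<|n|\le\ell
 \quad\Longrightarrow\quad|n\cdot\omega|\ge\lambda\delta .
\end{equation}
The symmetric convex body
$\mathcal C=\{x\in\R^r:|x|\le\ell,\ |x\cdot\omega|\le\delta\}$ has volume
$\asymp1$. Its first successive minimum with respect to $\Z^r$ is at
least $\lambda$. Minkowski's second theorem bounds the product of the $r$
successive minima by $2^r/\operatorname{vol}(\mathcal C)$
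\citep[Chapter~VIII]{cassels}. The last minimum is therefore
$O(\lambda^{1-r})$. Round coordinates with respect to $r$ linearly
independent integer vectors in that multiple of $\mathcal C$. This shows
that every translate of $\rho\mathcal C$ meets $\Z^r$, for some
$1\le\rho\lesssim\lambda^{1-r}$.

Let $u=b-w(A_b)$. Center the translate at the multiple $x$ of $\omega$
with $x\cdot\omega=u+\rho\delta$. We obtain $n\in\Z^r$ with
$0\le n\cdot\omega-u\le2\rho\delta$ and
$|n|\lesssim\rho\ell\lesssim\ell^r=o(N)$. By \eqref{eq:gap} and
\eqref{eq:move}, $G\lesssim\rho^2\delta\lesssim N^{2\varepsilon}\delta$
on $\Omega_N$. Since $\delta/N=N^{-2r/(r+1)}$, the upper bound follows
from \eqref{eq:tail}.

\paragraph{Anticoncentration of the class counts.}
Let $N_j$ be the size of class $j$, and $F_j$ its score distribution
function. Let $a^0\in\Z^k$ list the class counts of $A_b$, and put
$\bar a_j=N_jF_j(\tau)$. For a large fixed $R$, the event
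\[
 \mathcal E=\bigl\{\min_jN_j\ge N/R,\quad|q-\tau|\le R/\sqrt N,\quad
 |a^0-\bar a|\le R^2\sqrt N\bigr\}
\]
has probability at least $0.9$. This follows from \eqref{eq:hoeffding}
and from Chebyshev's inequality for the class sizes and for the counts
below $\tau\pm R/\sqrt N$.

Condition on all weights. If $a^0=a$ on $\mathcal E$, then some $s_i$ is
within $R/\sqrt N$ of $\tau$, and the class counts at threshold $s_i$
equal $a$. Given $s_i$, the counts of the other observations are $k$
independent binomial variables. Each has $\asymp N$ trials and a success
probability bounded away from zero and one. A union bound over $i$ gives
\[
 \Prob(a^0=a,\mathcal E\mid w_1,\ldots,w_N)
 \lesssim N\cdot N^{-1/2}\cdot N^{-k/2}.
\]
A fiber of $M$ has $O(N^{(k-r)/2})$ points within $R^2\sqrt N$ of
$\bar a$. Thus, for every $y\in\Z^r$,
\begin{equation}\label{eq:anti}
 \Prob(Ma^0=y,\mathcal E\mid w_1,\ldots,w_N)\lesssim N^{-(r-1)/2}.
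\end{equation}

\paragraph{The lower bound in (b).}
Fix a small $\gamma>0$; the constants below do not depend on it. Suppose
that $\Omega_N\cap\mathcal E$ holds and that $G\le\gamma\lambda\delta$.
Let $a$ be the class counts of an optimal set, and put $y=Ma$. By
\eqref{eq:gap} and Lemma~\ref{lem:typical}(ii), for large $N$,
\[
 0\le y\cdot\omega-b<\lambda\delta,\qquad
 |y-M\bar a|\lesssim\sqrt N,\qquad
 |y-Ma^0|\lesssim\sqrt\gamma\,\ell .
\]
The first two conditions define a set of candidates $y$ that depends only
on the weights. By \eqref{eq:sep}, the candidates are more than $\ell$
apart. They lie within a bounded distance of the hyperplane
$x\cdot\omega=b$, so there are $O((\sqrt N/\ell)^{r-1})$ of them. The
point $Ma^0$ is also within a bounded distance of this hyperplane. Each
candidate therefore leaves $O((\sqrt\gamma\,\ell)^{r-1})$ possible values
of $Ma^0$. By \eqref{eq:anti},
\[
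 \Prob(\Omega_N,\ \mathcal E,\ G\le\gamma\lambda\delta)
 \lesssim\gamma^{(r-1)/2}.
\]
For small $\gamma$ we obtain $\Prob(G>\gamma\lambda\delta)\ge1/2$. Hence
$\Delta_m(p)\gtrsim\lambda\delta/N\gtrsim N^{-2r/(r+1)-\varepsilon}$.
\end{proof}

\section{Coverage and length with a fitted score}\label{app:fitted}

\begin{proof}[Proof of Theorem~\ref{thm:fitted}]
As in Theorem~\ref{thm:oracle}, the set $A$ attaining $K_D(pW)$ is almost
surely unique. Thus $\cov(C_s^{\kn})-p=\E[w(A)-pW]/N$. Minimality gives
$w(A)-pW<w_+$. With probability $1-O(N^{-6})$, identity \eqref{eq:gap}
and Proposition~\ref{prop:upper} give $w(A)-pW\lesssim\Gamma_N$. This
proves the coverage bound.

Now make the additional assumptions. Each $e_i$ of $C_s^+$ is at least
the corresponding $e_i$ of $C_s$. By \eqref{eq:risk},
\[
 R_m(C_s^+)-R_m(C_s)\ge\frac{\cov(C_s^+)-p}{\sup f}.
\]
The right side is $\gtrsim1/m$ by the coverage argument in
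Proposition~\ref{prop:quantile}(b), which does not use regularity of
$s^*$. It remains to compare $C_s^{\kn}$ with $C_s$. As in
Corollary~\ref{cor:cases}(b), $\Gamma_N\asymp N^{-1}\log^6N$.

\paragraph{Expanding the length.}
Apply Lemma~\ref{lem:typical} and Proposition~\ref{prop:upper} to both
$T$ and $D$. Call the resulting events good. Let $\widetilde G$ be $G$
truncated at a constant multiple of $\Gamma_N$, chosen so that
$\widetilde G=G$ at central targets on the good events.

Put $v=w(x)$ and $b=p(W_T+v)$. All targets in $[b-v,b]$ are central for
$T$. On the good event for $T$, formula \eqref{eq:rand} shows that the
mean length of $C_s(T,x,U)$ over its randomization is
\[
 \frac1v\int_{b-v}^bV_x(q_T(z))\,dz .
\]
Ties do not affect this formula. Scores outside $[q_T(b-v),q_T(b)]$ have
inclusion probability zero or one, and $V_x$ is continuous on $I$. The
threshold in \eqref{eq:kn} equals
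\[
 \frac1v\int_{b-v}^bq_T(z)\,dz+\frac{G_T(b)-G_T(b-v)}v .
\]
By Lemma~\ref{lem:typical}(i) and Taylor's theorem, the length of the
knapsack set minus the mean randomized length is
\[
 \frac{V_x'(\tau)}v\{G_T(b)-G_T(b-v)\}
 +O\bigl(\Gamma_NN^{-1/2}\log N+N^{-2}\log^4N\bigr).
\]
Off the good event, both lengths are at most $\mu(\mathcal Y)$. Define
the bounded function $\psi(v)=\E_P[V_X'(\tau)\mid w(X)=v]$. The factor
$1/v$ cancels against $dQ=w\,dP$. Thus, with $D=(T,Z_N)\sim P^N$,
\begin{equation}\label{eq:firstorder}
\begin{aligned}
 R_m(C_s^{\kn})-R_m(C_s)
 ={}&\E\bigl[\psi(w_N)\{\widetilde G_T(pW)-\widetilde G_T(pW-w_N)\}\bigr]\\
 &+O(N^{-3/2}\log^7N).
\end{aligned}
\end{equation}

\paragraph{Cancellation of the first-order term.}
Define functions of one observation by
\[
 h_\pm=\psi(w)\,
 \frac{\1\{\pm(s-\tau)>\eta/2\}}{P\{\pm(s-\tau)>\eta/2\mid w\}} .
\]
They are bounded by (R2), and $\E[h_\pm\mid w]=\psi(w)$. The expectation
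in \eqref{eq:firstorder} therefore equals
\[
 \E[h_+(Z_N)\widetilde G_T(pW)]-\E[h_-(Z_N)\widetilde G_T(pW-w_N)].
\]
On the good event for $D$, identity \eqref{eq:gap} shows that the optimal
set agrees with $A_{pW}$ at every index with $|s_i-\tau|>\eta/2$. If
$s_N>\tau+\eta/2$, neither the integer nor the fractional optimum uses
observation $N$, so $G_T(pW)=G_D(pW)$. If $s_N<\tau-\eta/2$, both use it
fully, so $G_T(pW-w_N)=G_D(pW)$. Up to $O(N^{-6})$, the last display is
thus
\[
 \E[(h_+-h_-)(Z_N)\,\widetilde G_D(pW)]
 =\E\Bigl[\widetilde G_D(pW)\,\frac1N\sum_{i=1}^N(h_+-h_-)(Z_i)\Bigr],
\]
by the symmetry of $G_D$. The summands are independent, bounded and
centered. The expectation is consequently $O(\Gamma_NN^{-1/2})$, and
\eqref{eq:firstorder} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Aliev et~al.(2016)]{aho}
I.~Aliev, M.~Henk and T.~Oertel. Integrality gaps of integer knapsack
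problems. arXiv:1611.03768, 2016.
\bibitem[Borst et~al.(2020)]{bdht}
S.~Borst, D.~Dadush, S.~Huiberts and S.~Tiwari. On the integrality gap of
binary integer programs with Gaussian data. arXiv:2012.08346, 2020.
\bibitem[Borst et~al.(2023)]{bdm}
S.~Borst, D.~Dadush and D.~Mikulincer. Integrality gaps for random
integer programs via discrepancy. In \emph{SODA}, 2023.
\bibitem[Cassels(1959)]{cassels}
J.~W.~S. Cassels. \emph{An Introduction to the Geometry of Numbers}.
Springer, 1959.
\bibitem[Chang(2002)]{chang}
M.-C. Chang. A polynomial bound in Freiman's theorem.
\emph{Duke Mathematical Journal}, 113, 2002.
\bibitem[Dyer and Frieze(1989)]{df}
M.~E. Dyer and A.~M. Frieze. Probabilistic analysis of the
multidimensional knapsack problem.
\emph{Mathematics of Operations Research}, 14, 1989.
\bibitem[Goldberg and Marchetti-Spaccamela(1984)]{gms}
A.~V. Goldberg and A.~Marchetti-Spaccamela. On finding the exact solution
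of a zero-one knapsack problem. In \emph{STOC}, 1984.
\bibitem[Hoff(2023)]{hoff}
P.~Hoff. Bayes-optimal prediction with frequentist coverage control.
\emph{Bernoulli}, 29, 2023.
\bibitem[Koning and van Meer(2025)]{koning}
N.~W. Koning and S.~van Meer. Fuzzy prediction sets: conformal prediction
with e-values. Preprint, 2025.
\bibitem[Li(2026)]{li}
Z.~Li. Finite-sample optimal conformal prediction sets under covariate
shift. arXiv:2610.37866, 2026.
\bibitem[Lindberg(2009)]{lindberg}
P.~Lindberg. Optimal partial hedging in a discrete-time market as a
knapsack problem. arXiv:0910.5101, 2009.
\bibitem[Lueker(1982)]{lueker}
G.~S. Lueker. On the average difference between the solutions to linear
and integer knapsack problems. In \emph{Applied Probability--Computer
Science: The Interface}, volume~1. Birkh\"auser, 1982.
\bibitem[Pournaderi(2026)]{pournaderi}
M.~Pournaderi. Weighted conformal prediction under covariate shift:
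process limits, estimated weights and efficiency. arXiv:2611.20052, 2026.
\bibitem[Rudelson and Vershynin(2008)]{rv}
M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and
invertibility of random matrices. \emph{Advances in Mathematics}, 218,
2008.
\bibitem[Schmidt(1970)]{schmidt}
W.~M. Schmidt. Simultaneous approximation to algebraic numbers by
rationals. \emph{Acta Mathematica}, 125, 1970.
\bibitem[Tibshirani et~al.(2019)]{tbcr}
R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es and A.~Ramdas. Conformal
prediction under covariate shift. In \emph{NeurIPS}, 2019.
\bibitem[Tibshirani et~al.(2026)]{tbr}
R.~J. Tibshirani, R.~F. Barber and A.~Ramdas. Conformal prediction
through the lens of hypothesis testing: universality, impossibility, and
optimality. arXiv:2608.27310, 2026.
\end{thebibliography}
\end{document}
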